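# The price of a fast result: optimal pooled testing of a stream of samples at low prevalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooled testing must balance the number of tests against the wait for results, and dilution limits each pool to some number $\rho$ of samples. We find the best balance for a laboratory that receives new samples in every round. Tests are error-free, infections are independent with known prevalence $p$, and every status must eventually be certain. The saving comes from placing new samples in the pools used to retest old ones. Suppose that at most a fraction $\rho p$ of samples may wait beyond one round, as in ordinary screening, and that $\rho p\log_3\rho\le1$. Then the optimal cost per sample is $1/\rho+(1+o(1))\,p\log_3\rho$ for large $\rho$. A hypercube of side three attains it, with a follow-up cost below that of binary search. As $p\to0$ with $\rho p\log(1/p)$ of order one, we obtain the optimal cost for any fixed deadline on almost all negative results and any prices on waiting. Without a limit on pool size, we find the optimal cost as $p\to0$ when a given fraction of samples needs a certain verdict within two rounds. The lower bounds hold for all adaptive strategies. The algorithms use large batches and long streams.

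## I. Introduction

A screening laboratory is judged by how many tests it uses and by how long people wait. Pooling lowers the first number and tends to raise the second. Dorfman's two-round scheme [1] uses about $2\sqrt p$ tests per person at prevalence $p$. Binary splitting [2, 3] comes close to the entropy bound
$$h(p)=-p\log_2p-(1-p)\log_2(1-p),$$
but takes many rounds. Mutesa *et al.* [4] proposed a compromise: screen groups, lay each positive group out on a hypercube of side three, and test all its slices at once. They stressed two constraints. An epidemic grows while a search is running, and dilution limits the size of a pool, to about 100 in their experiments. What is the best possible balance between cost and speed under these constraints?

With pools of at most $\rho$ samples, screening costs $1/\rho$ tests per person. The hypercube adds about $3\log_3\rho$ tests per infected sample, or *case*. Binary splitting adds about $\log_2\rho$, which is the best published adaptive bound we know for size-limited pools ([6], Theorem 6.1; see also [5]). In both methods the screening and follow-up costs add, and the follow-up pools are far from full.

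A laboratory with a steady intake can fill that space with new samples. We call these samples *riders*. A rider is cleared at no extra cost when the follow-up test is negative, and is delayed when it is positive. But a follow-up test is informative only if it is sometimes positive. We determine the optimal resolution of this conflict.

Mixing suspect and untested samples is an old idea [2], and Brier *et al.* [7] use it with a queue of new samples. Pooling under congestion is studied in [8], and daily pooled testing of an epidemic in [9]. To our knowledge, no earlier work gives matching bounds on cost and waiting time over all strategies for a stream of samples. Our lower bounds for limited pools use Shearer's inequality [14], in the spirit of Kahn's entropy method [15]. For unlimited pools we prove a new inequality.

The model is as follows. A batch of $n$ samples arrives at the start of each of rounds $1,\dots,B$. Each sample is infected independently with known probability $p$. In each round the laboratory runs any number of tests in parallel, chosen using earlier results and its own random choices. A test pools at most $\rho$ samples that have arrived, and is positive exactly when one of them is infected. Samples may be subdivided freely. Testing may continue after round $B$, and must end with every status known with certainty.

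A sample is *released* once it has been in a negative test, which is the only way to prove it healthy. We write

- $T$ for the expected number of tests per sample;
- $s_t$ for the expected fraction of samples not released by the end of their $t$-th round, counting the round of arrival as the first.

The lower bounds hold for every $n$ and $B$. The algorithms take both large.

## II. When negative results are due in one round

Ordinary screening in full pools has $s_1=1-(1-p)^\rho\le\rho p$. We first ask what can be saved while keeping $s_1\le\rho p$.

Consider a set with one case, laid out on the hypercube $\{0,1,2\}^D$. In each direction, two of the three slices suffice to read the case's coordinate, and *these two slices are never both positive*. So the same riders can be added to both tests. If the riders are healthy, one of the two tests releases them. Two tests then read a coordinate and also do the work of one screening test.

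To make this an algorithm, put
$$M=\max\big(9,\lceil\sqrt{\log_3\rho}\,\rceil\big),\qquad N=\lceil\rho/M\rceil,\qquad D=\lceil\log_3N\rceil .$$
Each batch passes through four steps.

1. On arrival, it supplies a group of $\rho-N$ riders for each direction of each hypercube being sliced in that round. The remaining samples are screened in groups of $\rho$.
2. In the next round, each unreleased group is cut into at most $M$ *parts* of at most $N$ samples. Each part is tested alone.
3. In the round after, each positive part is laid out on $\{0,1,2\}^D$. In each direction, slices 1 and 2 are tested, both with the same new riders. The coordinate is read as 1 or 2 if only that slice's test is positive, and as 0 if neither is. It is left unread if both are positive.
4. The samples of the part that agree with all the coordinates read are settled by binary splitting. The rest of the part is settled separately in the same way.

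**Theorem 1.** *Let $\rho\ge9$ and $\rho p\log_3\rho\le1$. Every strategy with $s_1\le\rho p$ has*
$$T\ \ge\ \frac1\rho+p\,(\log_3\rho-2).$$
*For large enough $n$ and $B$, the algorithm above has $s_1\le\rho p$ and*
$$T\ \le\ \frac1\rho+p\,\big(\log_3\rho+O(\sqrt{\log\rho}\,)\big),$$
*with an absolute implied constant.*

The proof is in Appendices A and B. For large $\rho$, each case costs one test per dimension. This is a third of the follow-up cost in [4], and 63% of that of binary splitting.

The side three is optimal for a different reason than in [4]. A set of $j$ tests that must not all be positive has $2^j-1$ possible outcomes, and uses $j-1$ more tests than screening would. We have $2^j-1\le3^{j-1}$, and for $j>1$ equality holds only at $j=2$.

## III. When results may wait

The two parts of the cost are comparable when
$$\kappa=\rho\,h(p)$$
is of order one. This is the entropy of a full pool of new samples. For $p=0.1\%$ and $\rho=100$ it is $1.14$ bits.

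Call a set of $j$ tests with the same riders a *block*. If all its tests are positive with probability $u$, its riders wait with probability $u$, and its results carry at most
$$\iota(j,u)=h(u)+(1-u)\log_2(2^j-1) \tag{1}$$
bits. For an empty block we set $u=1$ and $\iota=0$. The optimal strategy sends each sample through a sequence of blocks, choosing $j$ and $u$ according to how long it has waited.

Fix a deadline of $r$ rounds. Let $c_1,\dots,c_{r-1}\ge0$ be prices for still waiting after rounds $1,\dots,r-1$, and put $c_r=0$. For $0<\xi<\frac12$ define
$$z_r=0,\qquad z_{t-1}=\max_{j\ge0}\ \xi^{\,j}\big(2^j-1+\xi^{c_t}z_t\big)\quad(t=r,\dots,1), \tag{2}$$
and let
$$F=\sup_{0<\xi<1/2}\ \frac{\kappa-\log_2z_0}{\log_2(1/\xi)} . \tag{3}$$

**Theorem 2.** *Fix $r$ and the prices. Let $p\to0$ with $\rho h(p)\to\kappa\in(0,\infty)$.*

*(i) Every sequence of strategies with $s_r\to0$ has $\liminf\,\big(\rho T+\sum_{t<r}c_ts_t\big)\ge F$.*

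*(ii) Some sequence of strategies with $s_r\to0$ attains the limit $F$. It identifies all but a vanishing fraction of the cases, with certainty, within $r+2$ rounds of their arrival.*

*(iii) Suppose the laboratory may also quarantine people, provided that the expected fraction of healthy people ever quarantined tends to zero. Then (i) and (ii) remain true with $s_t$ replaced by the probability that an infected person is not quarantined within $t$ rounds.*

The proof is in Appendices A and C. When all prices are zero, write $F=C_r(\kappa)$.

**Corollary.**

*(a) The graph of $C_1$ is the polygon through the points $(\log_2(2^j-1),\,j)$, for $j=1,2,\dots$.*

*(b) Let $0<\kappa<2$, and let $\pi\in(0,\frac12)$ solve $h(\pi)=(1-\pi)\kappa$. There is $b_\kappa>0$ such that, for every $r$,*
$$b_\kappa\pi^r\ \le\ C_r(\kappa)-\frac1{1-\pi}\ \le\ \kappa\,\pi^{r-1}.$$

*(c) If $\kappa\ge2$, then $0\le C_r(\kappa)-\kappa\le2^{1-r}$.*

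*(d) The optimal cost with $s_r\to0$ is also $(1+o(1))\,C_r(\rho h(p))/\rho$ when $p\to0$ and $\rho h(p)$ tends to $0$ or to $\infty$.*

The proof is in Appendix D. The corners in (a) correspond to hypercubes of side $1,3,7,15,\dots$, with each coordinate read by a block of $j$ tests.

## IV. A worked example

Take $\kappa=1.14$. The table gives the limiting value of $\rho T$, which is the cost in units of one screening of the whole population.

| Strategy | Rounds to release almost everyone | Limit of $\rho T$ |
|---|---|---|
| Screening, then hypercube [4] | 1 | 3.16 |
| Screening, then binary splitting | 1 | 2.14 |
| Optimal | 1 | 1.72 |
| Optimal | 2 | 1.46 |
| Optimal | 3 | 1.38 |
| Optimal | $r\to\infty$ | 1.36 |

With two rounds, the optimal strategy first places each sample in one test that is positive a quarter of the time. A sample that is not released then goes either to ordinary screening or to a pair of hypercube slices.

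These figures are limits as $p\to0$. Convergence is slow, and they are not predictions of the costs at $p=0.1\%$.

## V. How parallel should a search be?

Without a limit on pool size, a bounded number of rounds attains the entropy bound to first order at low prevalence [10]. Dilution changes this. A single population is the case $B=1$, so testing it in $r$ rounds costs at least $(C_r(\kappa)-o(1))/\rho$ per person. With more rounds available, it can be divided into batches and treated as a stream. Hence, by part (b) of the Corollary, for $0<\kappa<2$ every fixed number of rounds loses a constant factor against fully adaptive testing. In a stream, that loss falls geometrically with the deadline.

Theorem 2(iii) lets us weigh this loss against the growth of an epidemic. Let a round last $\tau$, let the doubling time be $\tau_2$, and put $R=2^{\tau/\tau_2}$. In the growth model of [4], a case left at large for $t$ rounds has become $R^t$ cases. Charging for these infections up to the deadline amounts to taking $c_t$ proportional to $R^{t+1}-R^t$. Equations (2) and (3) then give the least combined cost of tests and infections over all strategies that meet the deadline.

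## VI. When only some samples are urgent

Now remove the limit on pool size. Releasing almost everyone in one round is then free to first order, but a firm guarantee is not. Mézard and Toninelli [11] showed that a certain verdict for everyone in two rounds costs $p\ln(1/p)/(\ln2)^2$ per sample at low prevalence. The entropy bound is $p\ln(1/p)/\ln2$.

Suppose a known fraction $f$ of each batch is *urgent*. An urgent sample's status must be certain by the end of its second round, whatever the results. The other samples have no deadline. Write $h_e=(\ln2)\,h$, and define
$$g(w)=\sup_{a>0,\ 0\le\pi\le1}\Big[a\ln\frac1{1-e^{-a}(1-\pi)}+w\,e^{-a}h_e(\pi)\Big],\qquad G(f)=\sup_{w>0}\frac{f+w(1-f)}{g(w)} . \tag{4}$$
Here $a$ is the mean number of urgent cases in a test, and $\pi$ is the probability that the test contains some other case.

**Theorem 3.** *Fix $0<f<1$, and allow pools of any size. As $p\to0$, the infimum of $T$ over $n$, $B$ and all strategies that meet the guarantee is*
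$$(G(f)+o(1))\;p\ln(1/p).$$

The proof is in Appendices E and F. The algorithm superposes a design with near-constant column weight [12] on the retests of ordinary samples, as in coding for broadcast channels [13].

The values $G(0)=1/\ln2$ and $G(1)=1/(\ln2)^2$ are the two classical constants. Taking $a=f$ and $e^{-a}(1-\pi)=\frac12$ shows that $G(f)=1/\ln2+O(f^2)$. So a small express lane is free to first order in its size. Taking $a=0.462$ in the same way gives $G(\frac12)<1.57$, whereas two separate lanes cost $1.76$.

## VII. Conclusions

In a working laboratory, screening and follow-up should share pools. Under a dilution limit, blocks of tests with common riders give the optimal trade-off between cost and waiting at low prevalence. When negative results are due in one round and $\rho p\log_3\rho\le1$, the hypercube of side three is asymptotically optimal.

Some questions remain open. Theorem 2 puts the deadline on release or on quarantine. If instead almost all cases must be individually identified within $r\ge3$ rounds, it only places the limiting cost between $C_r$ and $C_{r-2}$. We have also treated dilution as a sharp limit on pool size, and have not allowed for test errors.

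## References

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.* **14** (1943) 436.

[2] M. Sobel and P. A. Groll, "Group testing to eliminate efficiently all defectives in a binomial sample," *Bell Syst. Tech. J.* **38** (1959) 1179.

[3] F. K. Hwang, "A method for detecting all defective members in a population by group testing," *J. Amer. Statist. Assoc.* **67** (1972) 605.

[4] L. Mutesa *et al.*, "A strategy for finding people infected with SARS-CoV-2: optimizing pooled testing at low prevalence," arXiv:2004.14934.

[5] V. Gandikota, E. Grigorescu, S. Jaggi and S. Zhou, "Nearly optimal sparse group testing," arXiv:1708.03429.

[6] O. Gebhard *et al.*, "Near-optimal sparsity-constrained group testing: improved bounds and algorithms," arXiv:2004.11860.

[7] É. Brier, M. Dervishi, R. Géraud-Stewart, D. Naccache and O. Yifrach-Stav, "Near-optimal pool testing under urgency constraints," arXiv:2106.10971.

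[8] I. Dimitriou and J. van Leeuwaarden, "Pooled testing under congestion: operational scaling laws for pool-size selection," arXiv:2610.37729.

[9] S. R. Srinivasavaradhan, P. Nikolopoulos, C. Fragouli and S. Diggavi, "Dynamic group testing to control and monitor disease progression in a population," arXiv:2106.10765.

[10] P. Damaschke and A. S. Muhammad, "Randomized group testing both query-optimal and minimal adaptive," *SOFSEM* (2012).

[11] M. Mézard and C. Toninelli, "Group testing with random pools: optimal two-stage algorithms," *IEEE Trans. Inf. Theory* **57** (2011) 1736.

[12] O. Johnson, M. Aldridge and J. Scarlett, "Performance of group testing algorithms with near-constant tests-per-item," arXiv:1612.07122.

[13] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory* **18** (1972) 2.

[14] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory A* **43** (1986) 23.

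[15] J. Kahn, "An entropy approach to the hard-core model on bipartite graphs," *Combin. Probab. Comput.* **10** (2001) 219.

[16] M. Sion, "On general minimax theorems," *Pacific J. Math.* **8** (1958) 171.

## Appendix A: Lower bounds from entropy

Fix a strategy. In a given round, condition on the *past*, meaning the strategy's random choices and the results of earlier rounds. For each sample $i$ that has arrived and is still waiting, let $j_i$ be the number of this round's tests that contain it. Let $u_i$ be the conditional probability that none of them is negative.

For $0\le\lambda\le1$, let $W_t$ be the expected value of $j_i-\lambda\iota(j_i,u_i)$ in a sample's $t$-th round, averaged over all samples. A released sample contributes zero. Since $\iota(j,u)\le j$, we have $W_t\ge0$.

**Lemma.** *Every strategy satisfies*
$$\rho T\ \ge\ \lambda\rho h(p)+\sum_{t\ge1}W_t . \tag{A1}$$

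*Proof.* Shearer's inequality [14] says that if a family of sets covers each coordinate of a random vector $Y$ at least $\rho$ times, then $\rho H(Y)\le\sum_SH(Y_S)$.

Let $Y$ be the results of the round's $m$ tests, given the past. Take one set for each waiting sample, namely the tests containing it. These cover each test at most $\rho$ times. Adding $\rho m-\sum_ij_i$ singletons makes the cover exact, so
$$\rho H(Y)\le\sum_i\iota(j_i,u_i)+\rho m-\sum_ij_i .$$
Combine this with $\rho m\ge\sum_ij_i$, using weights $\lambda$ and $1-\lambda$:
$$\rho m-\lambda\rho H(Y)\ \ge\ \sum_i\big[j_i-\lambda\iota(j_i,u_i)\big].$$
Take expectations and sum over rounds. The results determine every status, so their conditional entropies sum to $nB\,h(p)$. ∎

**The lower bound in Theorem 1.** Take $\lambda=1/\log_23$. Since $2^j-1\le3^{j-1}$ for $j\ge1$,
$$j-\lambda\iota(j,u)\ \ge\ 1-u-\lambda h(u).$$
This also holds for the empty block. The right side is convex in $u$ and decreasing on $[0,\frac12]$, and $s_1\le\rho p\le\frac12$. Therefore $W_1\ge1-\rho p-\lambda h(\rho p)$.

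Now use $h(\rho p)\le\rho p\log_2(e/\rho p)$ and $h(p)\ge p\log_2(1/p)$ in (A1). This gives
$$T\ge\frac1\rho+p\,(\log_3\rho-1-\log_3e),$$
and $1+\log_3e<2$.

**The lower bound in Theorem 2.** Take $0<\xi<\frac12$ and $\lambda=1/\log_2(1/\xi)$. Minimizing over $u$ shows that, for every real $x$,
$$j-\lambda\iota(j,u)+ux\ \ge\ \log_\xi\!\big[\xi^{\,j}(2^j-1+\xi^x)\big], \tag{A2}$$
with equality at $u=\xi^x/(2^j-1+\xi^x)$.

Fix $K>0$ and run (2) from $\tilde z_r=\xi^K$ instead of from $0$. Put $V_t=\log_\xi\tilde z_t$. By (A2), with $s_0=1$,
$$W_t+s_t(c_t+V_t)\ \ge\ s_{t-1}V_{t-1}\qquad(1\le t\le r).$$
Each step of (2) is 1-Lipschitz in $z_t$, so $\tilde z_0\le z_0+\xi^K$. Summing over $t$ and using (A1) gives
$$\rho T+\sum_{t<r}c_ts_t+Ks_r\ \ge\ \frac{\rho h(p)-\log_2(z_0+\xi^K)}{\log_2(1/\xi)} .$$
Let $p\to0$, then $K\to\infty$, and take the supremum over $\xi$. This proves (i).

For the lower bound in (iii), compare two runs that differ only in the status of one sample. If the sample is still waiting after $t$ rounds in the run where it is healthy, all its tests so far were positive. The two runs then coincide up to that time, including their quarantine decisions. So if $s_t'$ is the quantity in (iii), and $\delta$ is the expected fraction of healthy people quarantined, then $s_t\le s_t'+\delta+p$. Part (i) now applies.

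## Appendix B: Cost of the one-round algorithm

We use binary splitting in the following form. A set of at most $N\le\rho$ samples containing $d$ cases can be settled with at most
$$1+d\,(2+\log_2N) \tag{B1}$$
tests. Test the unsettled samples together. If the result is positive, find one case by halving, and repeat.

In Section II we have $M\le\rho$, so $N\le2\rho/M\le2\rho/9$. Hence $D<\log_3\rho$ and $\rho pD<1$.

*Waiting.* Before step 3, a positive part has only been tested as a whole. Given the past, its members are therefore independent samples conditioned on containing a case. Conditioning further on the position of the first case shows that the number $d$ of cases satisfies $\mathbb E(d-1)\le Np$.

A group of riders waits only if it contains a case or if $d\ge2$. This has probability at most $(\rho-N)p+Np=\rho p$. The same bound holds for a screened group, so $s_1\le\rho p$.

*Supply of riders.* If there are too few new samples, the slices are tested without riders. A batch produces at most one positive part per case. Since $\rho pD<1$, the probability of a shortage during the stream tends to zero as $n\to\infty$. The end of the stream affects only two batches. For large $n$ and $B$, these effects and rounding add $O(p)$ to $T$.

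*Steps 1 and 3.* Each positive part uses $2D$ tests, and its riders save $D(1-N/\rho)$ screening tests. These steps therefore cost at most $1/\rho+pD(1+2/M)$ per sample.

*Step 2.* All groups but one in a batch have at least $7\rho/9$ members, and each waits with probability at most $\rho p$. This step costs at most $2Mp$ per sample.

*Step 4.* Suppose $d=1$ and $e$ coordinates are unread. The case lies among the at most $3^e$ samples that agree with the coordinates read. By (B1), the cost is at most $4+e\log_23$. A coordinate is unread only if its riders contain a case, so $\mathbb Ee\le D\rho p<1$.

If $d\ge2$, the cost is at most $2+d(2+\log_2N)$, and $\mathbb E[d\,\mathbf 1_{d\ge2}]\le2Np$. Since $Np\log_2N=O(1)$, step 4 costs $O(1)$ per positive part on average.

In total, $T\le1/\rho+p\,(D+2D/M+2M+O(1))$. This completes the proof of Theorem 1. ∎

## Appendix C: The algorithm for longer deadlines

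**Schedules.** A *schedule* is a list of block parameters $(j_t,u_t)$ for $1\le t\le r$, with $u_t>0$ for $t<r$ and $u_r=0$. Put $\sigma_0=1$, $\sigma_t=u_1\cdots u_t$, and
$$J=\sum_t\sigma_{t-1}j_t,\qquad I=\sum_t\sigma_{t-1}\iota(j_t,u_t),\qquad P=\sum_tc_t\sigma_t .$$
Backward induction using (A2) and its equality case shows that the minimum of $J-\lambda I+P$ over schedules is $\log_\xi z_0$.

Extend $J$, $I$, $P$ and $\sigma_t$ to finite mixtures of schedules by averaging. The expression $J+\lambda(\kappa-I)+P$ is affine both in the mixture and in $\lambda\in[0,1]$. The minimax theorem [16] therefore gives
$$\inf_{\text{mixtures}}\big[J+(\kappa-I)_++P\big]=F. \tag{C1}$$
The endpoints $\lambda=0,1$ add nothing, since the minimum is concave in $\lambda$.

Fix a mixture and $\varepsilon>0$, and put $E=(\kappa-I)_++\varepsilon$. We will achieve
$$\rho T\le J+E+o(1),\qquad s_t\le\sigma_t+o(1)\quad(1\le t\le r).$$
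Together with (C1) and a diagonal argument, this proves (ii).

**Frames.** Put
$$L=\log_2(1/p),\quad B=\lceil L\rceil,\quad M=\lceil\sqrt L\,\rceil,\quad N=\lceil\rho/M\rceil,\quad k=\lceil np(1+1/L)\rceil .$$
Then $\rho pL\to\kappa$, and $kL/\kappa\sim n/\rho$.

A *type* $\alpha$ is a schedule in the mixture together with a time $t$. It has parameters $(j_\alpha,u_\alpha)$, and a mass $m_\alpha>0$ equal to the schedule's weight times its $\sigma_{t-1}$. We add one spare type, with $j=1$, $u=\frac12$ and mass $E$.

A *frame* has $b_\alpha=(m_\alpha+o(1))L/\kappa$ blocks of each type. When $j_\alpha\ge1$, we take $b_\alpha$ to be a multiple of $2^{j_\alpha}-1$. Spare blocks carry no riders, and every other block has $\rho-N$ seats for riders. The laboratory runs $k$ frames in each of rounds $1,\dots,B+r+1$. In each round this uses $(J+E+o(1))\,n/\rho$ tests, and provides $(m_\alpha+o(1))\,n$ seats of each type other than the spare one.

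A *word* chooses a subset of the tests in each block of a frame, with a fixed composition. In the blocks of type $\alpha$ with $j_\alpha\geq1$, each proper subset occurs exactly $\lfloor(1-u_\alpha)b_\alpha/(2^{j_\alpha}-1)\rfloor$ times. In the remaining blocks the word is *full*. So it is full in a fraction $u_\alpha+o(1)$ of the blocks of type $\alpha$, and in none when $u_\alpha=0$. All words contain the same number of tests. By Stirling's formula, the number of words is
$$2^{(I+E+o(1))L/\kappa}\ \ge\ 2^{(1+\varepsilon/\kappa-o(1))L}. \tag{C2}$$

**The procedure.**

1. Divide each batch at random among the schedules, in proportion to their weights.
2. In their $t$-th round, for $t\le r$, place the waiting samples uniformly at random in the seats of their type. Any excess, chosen at random, is set aside. A rider joins every test of its block. Call a block *blind* if none of its tests is negative.
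3. After a batch's $r$-th round, cut the riders of each of its blind blocks into at most $M$ parts of size at most $N$, by seat number. Test the parts alone in the next round.
4. In the round after, give each positive part its own frame. Each member draws an independent uniform word and joins those tests. If only one member is left unreleased, it is certainly infected, and the part is *resolved*.
5. Use binary splitting to settle unresolved parts, parts left without a frame, and samples set aside. The last are taken in groups of $\rho$.

No test has more than $\rho$ samples, and every status is eventually certain.

**Analysis.** Take $n$ so large that the event that some batch has more than $k$ cases contributes negligibly to all our expectations. Condition on the statuses, with at most $k$ cases per batch. Every positive part then gets a frame.

Call a part *crowded* if it has two or more cases. Since seats are random, two given cases share a part with probability $O(N/n)$. The expected number of cases per batch in crowded parts is therefore $O(k^2N/n)=o(k/L)$.

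A nonempty block of type $\alpha$ can be blind for three reasons.

- It has an infected rider. This applies to at most $k$ blocks.
- Its frame serves a crowded part. This applies to $o(k)$ blocks on average, since a frame has $O(L)$ blocks.
- Its frame serves a part with one case, whose word is full in this block. This applies to a fraction at most $u_\alpha+o(1)$ of the blocks, and to none if $u_\alpha=0$.

The first two reasons delay $O(k\rho)=o(n)$ riders on average. The third delays at most $(u_\alpha m_\alpha+o(1))\,n$, which matches the number of seats of the next type up to $o(n)$. Empty blocks have $u_\alpha=1$ and satisfy the same bound.

Hence $o(n)$ samples per batch are set aside on average. They are chosen at random, so they include $o(k)$ cases on average. It follows that $s_t\le\sigma_t+o(1)$, and in particular $s_r\to0$. Step 3 costs $O(Mk)=o(kL)$ tests per batch on average.

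Now consider a part with one case, whose frame has at most $\sqrt L$ infected riders. The positive tests consist of the case's word and $O(\sqrt L)$ others. Since all words have the same size, at most $L^{O(\sqrt L)}=2^{o(L)}$ words lie within the positive tests. The part has at most $2^L$ members. By (C2), all its healthy members are released with probability $1-o(1)$.

A round has at most $rk$ infected riders, so at most $rk/\sqrt L$ frames have more than $\sqrt L$ of them. Thus all but $o(k)$ cases per batch, on average, are identified within $r+2$ rounds. By (B1), step 5 costs $o(n/\rho)+o(kL)$ per batch. This proves the claimed bound on $T$, and hence (ii).

**Quarantine.** If a frame serves no part, or its part is resolved, the laboratory knows which tests that part made positive. If these do not fill a blind block, the block must have an infected rider. Quarantine all its riders. This affects at most $rk\rho=o(n)$ people per batch.

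A given case is set aside with probability $o(1)$. It rides in a frame with an unresolved part with probability $o(1)$, by the estimates above. Indeed, its seat is uniform, and the expected number of other infected riders in its frame is $O(1)$.

Otherwise it escapes quarantine for $t$ rounds only if, in each of them, its block is empty of tests or is filled by the word of that frame's case. Given the past, this has probability at most $u_\alpha+o(1)$ each time. Hence $s_t'\le\sigma_t+o(1)$, which proves (iii). ∎

## Appendix D: Proof of the Corollary

For (a), equation (3) becomes
$$C_1(\kappa)=\sup_{0<\lambda<1}\ \min_{j\ge1}\big[j+\lambda(\kappa-\log_2(2^j-1))\big].$$
The slopes of the stated polygon increase from $1/\log_23$ to $1$. It is therefore convex, and equals this supremum of its supporting lines.

For the lower bounds in (b) and (c), put $Z=\xi/(1-\xi)$ and $\Delta_t=Z-z_t$. Then $\Delta_r=Z$, and
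$$\Delta_{t-1}=\min_{j\ge0}\big[d_j+\xi^j\Delta_t\big],\qquad d_j=\xi\sum_{i=0}^{j-1}\xi^i\big[1-(2\xi)^{j-1-i}\big].$$
Here $d_0=d_1=0$, and $d_j\ge\xi(1-2\xi)$ for $j\ge2$. Hence $\Delta_0\ge\xi^r\min(Z,1-2\xi)$.

At $\xi=\pi$, replacing $z_0$ by $Z$ in (3) gives exactly $1/(1-\pi)$. The bound on $\Delta_0$ then gives the lower bound in (b). Letting $\xi\to\frac12$ and using $z_0\le Z$ gives $C_r\ge\kappa$ for every $\kappa$.

For the upper bounds, use (C1) with $j_t=1$ throughout and $u_t=\pi$ for $t<r$. This schedule has
$$J=\frac{1-\pi^r}{1-\pi},\qquad I=\frac{h(\pi)(1-\pi^{r-1})}{1-\pi}.$$
This gives (b), and taking $\pi=\frac12$ gives (c).

For (d), the bounds $\xi\le z_0\le Z$ give $\max(1,\kappa)\le C_r(\kappa)\le1+\kappa$. If $\rho h(p)\to0$, screening followed by binary splitting has $\rho T\to1$ and $s_1\to0$. Conversely, $\rho T\ge1-p$, since a test releases at most $\rho$ samples.

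If $\rho h(p)\to\infty$, apply Theorem 2 with a smaller pool limit, for which $\kappa$ is an arbitrarily large constant. This gives $T\le(1+o(1))h(p)$, which matches the entropy bound. ∎

## Appendix E: An inequality for shared pools

Entropies in this appendix and the next are in nats. In the application, $U$ is the set of tests hit by new urgent cases, and $Z$ is the set hit by all other cases. Earlier results may make the law of $Z$ highly dependent.

**Proposition.** *Let $\nu$ be a finite measure on the subsets of $\{1,\dots,m\}$. Let $U$ be the union of the points of a Poisson process with intensity $\nu$. Let $Z$ be any random subset independent of this process, and let $Y=U\cup Z$. For every $w>0$,*
$$\sum_S\nu(S)\ln\frac1{\mathbb P(S\subseteq Y)}+w\,H(Y\mid U)\ \le\ m\,g(w). \tag{E1}$$

The limit $w\to0$ is the bound given by positive correlation, as used in [11]. We break the sets into fragments and reveal the fragments gradually.

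*Proof.* By continuity, we may assume that $Z$ takes every value with positive probability. Put
$$\theta=1/w,\qquad a_i=\nu(\{S:i\in S\}),\qquad y_i=\mathbb P(i\in Y).$$

**Step 1: the fragments.** Let $v_i$ be the largest $v\in(0,y_i]$ with $v(1-e^{-a_i\theta/v})\le1-e^{-a_i}$. Then $v_i>1-e^{-a_i}$. For $0\le t\le\theta$, define
$$q_i=1-v_i+v_ie^{-a_it/v_i},\qquad \mu_i=-\frac{\dot q_i}{q_i},\qquad \eta_i=\frac{1-v_i}{q_i-1+v_i}.$$
We have $\mu_i(0)=a_i$. Also $q_i(\theta)\ge e^{-a_i}$, with equality unless $v_i=y_i$. With $\ell(\eta)=(1+\eta)\ln(1+\eta)-\eta$, differentiation gives
$$\dot\mu_i=-\eta_i\mu_i^2,\qquad \frac d{dt}\big[\mu_iq_i\ln(1+\eta_i)\big]=-\mu_i^2q_i\,\ell(\eta_i). \tag{E2}$$

Let $\nu_t$ evolve from $\nu_0=\nu$ as follows. For every set $S$ and every $x>0$, each set $A$ jumps to $A\setminus\{i\in S:\eta_i>x\}$ at rate $\nu_t(S)\,dx$. This finite system of differential equations preserves positivity and total mass, so it has a solution on $[0,\theta]$.

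An element $i$ is deleted at rate $\eta_i\,\nu_t(\{S:i\in S\})$, whichever set contains it. By (E2), it follows that $\nu_t(\{A:i\in A\})=\mu_i(t)$, and that $i$ survives to time $t$ with probability $\mu_i(t)/a_i$.

For $\theta<t\le\theta+1$, let $\nu_t$ consist of mass $a_i+\ln q_i(\theta)\ge0$ on each singleton $\{i\}$. Take a Poisson process with intensity $\nu_t\,dt$, independent of $Z$, and let $U_t$ be the union of its sets up to time $t$. Put $U'=U_{\theta+1}$ and $Y'=U'\cup Z$. Then $\mathbb P(i\notin U_t)=q_i(t)$ for $t\le\theta$, and $\mathbb P(i\in Y')=y_i$.

**Step 2: fragmenting does not decrease either term.** The measure $\nu'=\int\nu_t\,dt$ is obtained by replacing each unit of mass on $S$ by a measure $\lambda_S$ on subsets of $S$. This measure covers each element of $S$ with total mass one.

Let $\varphi$ be a supermodular set function. Add the elements of $S$ to a set $V$ in a fixed order, and let $d_i$ be the increments of $\varphi$. For $A\subseteq S$ we have $\varphi(V\cup A)-\varphi(V)\le\sum_{i\in A}d_i$. Therefore
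$$\int[\varphi(V\cup A)-\varphi(V)]\,\lambda_S(dA)\ \le\ \varphi(V\cup S)-\varphi(V).$$
Differentiating along the segment of intensities from $\nu$ to $\nu'$ now gives $\mathbb E\varphi(U')\le\mathbb E\varphi(U)$.

Both $V\mapsto\mathbb P(S\subseteq V\cup Z)$ and $V\mapsto-H(Z\setminus V)$ are supermodular. So it suffices to prove (E1) for $(U',Y')$, keeping $\nu$ in the first term.

**Step 3: the information revealed.** Let $P_t(\cdot\mid V)$ be the law of $Y'$ given $U_t=V$. Put
$$f_A=P_t(A\subseteq Y'\mid U_t),\qquad \psi_t(A)=-\mathbb E\ln f_A,\qquad \Phi_t=\sum_A\nu_t(A)\psi_t(A).$$
The first term of (E1) is now $\Phi_0$.

Let $X$ be the conditional probability, given $U_t$, of a fixed event about $Y'$. Let $X^S$ be its value when $S$ is added to $U_t$. For smooth $\phi$, the backward equation gives
$$\frac d{dt}\mathbb E\phi(X)=\sum_S\nu_t(S)\,\mathbb E\big[\phi(X^S)-\phi(X)-\phi'(X)(X^S-X)\big]. \tag{E3}$$
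Take $\phi(x)=x\ln x$ and sum over the values of $Y'$. Values not containing $U_t$ contribute zero, and all others have positive probability. We obtain
$$-\frac d{dt}H(Y'\mid U_t)=\sum_S\nu_t(S)\,\mathbb E\,D_{\rm KL}\big(P_t(\cdot\mid U_t\cup S)\,\big\|\,P_t(\cdot\mid U_t)\big)\ \ge\ \Phi_t . \tag{E4}$$
The inequality holds because the first law is supported on $\{S\subseteq Y'\}$.

**Step 4: a lower bound on $\Phi_t$.** Let $t\le\theta$ and $\Psi(x)=e^x-1-x$. Taking $\phi=-\ln$ in (E3) gives
$$\dot\psi_t(A)=\sum_S\nu_t(S)\,\mathbb E\,\Psi\big(\ln(f_{A\setminus S}/f_A)\big).$$
Delete the elements of $A\cap S$ from $A$ in decreasing order of $\eta_i$, and let $\delta_i\ge0$ be the resulting increments of $\ln f$. Note that $\delta_i=0$ when $i\in U_t$. On $[0,\infty)$, the function $\Psi$ is superadditive and satisfies $\Psi(x)\ge\eta x-\ell(\eta)$. Hence
$$\mathbb E\,\Psi\Big(\sum_i\delta_i\Big)\ \ge\ \sum_{i\in A\cap S}\big[\eta_i\,\mathbb E\delta_i-q_i\ell(\eta_i)\big].$$
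By the choice of order,
$$\sum_{i\in A\cap S}\eta_i\,\mathbb E\delta_i=\int_0^\infty\big[\psi_t(A)-\psi_t(A\setminus\{i\in S:\eta_i>x\})\big]dx .$$
In $\dot\Phi_t$, this term exactly cancels the contribution of $\dot\nu_t$. Therefore $\dot\Phi_t\ge-\sum_i\mu_i^2q_i\ell(\eta_i)$. By (E2),
$$\Phi_t\ \ge\ \Phi_0-\sum_ia_i\ln\frac1{v_i}+\sum_i\mu_iq_i\ln\frac{q_i}{q_i-1+v_i}. \tag{E5}$$

For $t>\theta$, only singletons with $v_i=y_i$ have mass. Continue to write $q_i=\mathbb P(i\notin U_t)$ and $\mu_i=-\dot q_i/q_i$. Direct calculation shows that $\Phi_t$ then equals the last sum in (E5).

Define
$$\Gamma(a,v)=\int_{e^{-a}}^1\ln\frac q{q-1+v}\,dq=h_e(v)-e^{-a}h_e(\pi),\qquad\text{where }1-\pi=(1-v)e^a .$$
Integrating (E4), and using $H(Y')\le\sum_ih_e(y_i)$, gives
$$\theta\Phi_0+H(Y'\mid U')\ \le\ \sum_i\Big[\theta a_i\ln\frac1{v_i}+h_e(y_i)-\Gamma(a_i,v_i)\Big]. \tag{E6}$$

**Step 5: a single test.** It remains to show that each bracket in (E6) is at most $\theta g(w)$. If $a_i=0$, the bracket is at most $\ln2\le\theta g(w)$. If $v_i\ge\frac12$, then $h_e(y_i)\le h_e(v_i)$, and the bound follows from the definition (4).

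Otherwise, bound $h_e(y_i)$ by $h_e(\frac12)$. Raise $v$ from $v_i$ to $\frac12$, keeping $a\ln(1/v)$ fixed. It suffices to show that $\Gamma$ does not increase along this path.

Put $q=e^{-a}$ and $z=q-1+v$. We keep $z>0$ along the path, because $\ln v\,\ln(1-v)$ increases on $(0,\frac12]$. Also,
$$\frac{d\Gamma}{dv}=\frac{q\ln(1/q)\ln(q/z)}{v\ln(1/v)}-\ln\frac vz .$$
Since $(1-q)(q-z)=(1-v)(v-z)$, this derivative is nonpositive exactly when $\chi(q)\ge\chi(v)$, where
$$\chi(x)=\frac{(1-x)(x-z)}{x\ln(1/x)\ln(x/z)}=\sqrt z\;\beta\big(\tfrac12\ln\tfrac1x\big)\,\beta\big(\tfrac12\ln\tfrac xz\big),\qquad\beta(b)=\frac{\sinh b}b .$$
The function $\ln\beta$ is convex. So $\ln\chi$ is convex in $\ln x$ and symmetric about $\ln\sqrt z$.

Now $q\ge1-v\ge v$, and $qv-z=(1-q)(1-v)\ge0$. Thus $\ln q$ is at least as far from $\ln\sqrt z$ as $\ln v$ is, and $\chi(q)\ge\chi(v)$. ∎

## Appendix F: Proof of Theorem 3

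**Lower bound.** Let $\bar u$ be the expected fraction of urgent samples not released in their first round. We first show that $f\bar u\le2T$.

At the end of round $b$, it is consistent with the results that every unreleased sample, including the next batch, is infected. Consider an unreleased urgent sample from batch $b$. It must be the only such unreleased sample in some test of round $b$ or $b+1$. Otherwise, in that scenario, changing its status would alter no result before its deadline. So the number of these urgent samples is at most the number of tests in the two rounds. Summing over $b$ proves the claim.

In each round, condition on the past and on the statuses of all earlier urgent samples. A new urgent sample is infected exactly when an independent Poisson variable of mean $-\ln(1-p)\ge p$ is nonzero. Apply the Proposition, giving that mass to the set of tests containing each new urgent sample. Let $Z$ be the set of tests containing any other case. Then take expectations and sum over rounds.

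By Jensen's inequality, the first terms sum to at least $fnB\,p\ln(1/\bar u)$. The results determine all the ordinary statuses, which are independent of the urgent ones. By the chain rule, the conditional entropies therefore sum to at least $(1-f)nB\,h_e(p)$. Hence
$$T\,g(w)\ \ge\ p\Big[f\ln\frac f{2T}+w(1-f)\ln\frac1p\Big].$$
We may assume $T=O(p\ln(1/p))$, since otherwise there is nothing to prove. Then $\ln(f/2T)\ge(1-o(1))\ln(1/p)$. Taking the supremum over $w$ gives the lower bound.

**Algorithm.** Fix $\mu>G(f)$. By the separating hyperplane theorem, there are finitely many pairs $a_l>0$, $0<\pi_l<1$, with positive weights $\mu_l$ summing to $\mu$, such that
$$\sum_l\mu_la_l\ln\frac1{y_l}>f,\qquad\sum_l\mu_le^{-a_l}h_e(\pi_l)>1-f. \tag{F1}$$
Here $y_l=1-e^{-a_l}(1-\pi_l)$.

Put $\Lambda=\ln(1/p)$. In each round, run $\lceil(1-f)np(1+1/\Lambda)\rceil$ frames, each with $\lceil\mu_l\Lambda/(1-f)\rceil$ tests of kind $l$. This uses $(\mu+o(1))\,np\Lambda$ tests.

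- Screen the ordinary samples in groups of $\lceil1/(p\sqrt\Lambda)\rceil$, at a cost of $o(np\Lambda)$ per batch. In the next round, give each positive group its own frame. Each member joins each of that frame's tests of kind $l$ independently with probability $\pi_l$.
- Put each new urgent sample in $\lfloor\mu_la_l\Lambda/f\rfloor$ tests of each kind $l$, drawn uniformly with replacement from all frames. If it is not released, test it alone in the next round. This meets the guarantee.

We let $n\to\infty$ before $p\to0$. The probability of running out of frames then vanishes, and any groups without a frame are settled by binary splitting.

A test of kind $l$ avoids all urgent cases with probability $e^{-a_l}+o(1)$. Within a frame, these events become independent as $n\to\infty$. The expected number of cases beyond the first in a positive group is $O(\Lambda^{-1/2})$. By the law of large numbers, the fraction of positive tests of kind $l$ is at most $y_l+o(1)$, except on an event whose probability vanishes as $n\to\infty$.

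A healthy urgent sample does not affect any result. By the first inequality in (F1), it waits with probability at most $p$, for small $p$ and large $n$. So the individual tests cost $O(np)$ per batch.

Once the urgent statuses are known, discard the tests that contained an urgent case. In each positive group, keep the members whose choices of tests agree with the remaining results. If the group has one case, that case is kept. With probability $1-o(1)$, the number of remaining tests of each kind, and the number of positives among them, are within $o(\Lambda)$ of their means. A healthy member then agrees with probability
$$\exp\Big(-\frac\Lambda{1-f}\sum_l\mu_le^{-a_l}h_e(\pi_l)+o(\Lambda)\Big)=o(p),$$
by the second inequality in (F1). So, with probability $1-o(1)$, only the case is kept.

Finally, settle the kept members and the other members separately by binary splitting. This costs $O(1)$ tests when the group has one case and only that case is kept, and $O(\Lambda)$ tests per case otherwise. The expected total is $o(np\Lambda)$ per batch. Taking $B$ large gives $T\le(\mu+o(1))\,p\Lambda$, and letting $\mu\downarrow G(f)$ completes the proof. ∎
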